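\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A Short Proof of the Simple Regret Bound\\ for Coordinated Boltzmann MCTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinated Boltzmann Monte Carlo Tree Search (CB-MCTS) is a decentralized planner for which Nguyen, Nguyen, Rizzo and Nguyen state the simple regret bound $C\exp(-kT/\log T)$. We prove this bound, with explicit constants, by one application of Markov's inequality. The proof does not estimate visit counts, and it allows any temperature schedule, entropy bonus and discount factor in the search. One qualification is necessary: the final recommendation must use averages that are undiscounted, as the counts in the original calculation are, or discounted at rate $O(1/T)$. With a fixed discount in the recommendation, the statement is false in general. For that case we determine exactly which piecewise stationary instances satisfy the bound.
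\end{abstract}

\section{Introduction}

In decentralized Monte Carlo Tree Search (MCTS), each agent grows its own tree against the announced plans of its teammates, and discounts old rollouts because those plans change \citep{best2019}. CB-MCTS \citep{nguyen2026} guides this search with a mixture of a Boltzmann distribution and the uniform distribution. Its main guarantee, Theorem~2 of that paper, says that if the temperature and the entropy weight tend to zero, then the simple regret after $T$ iterations satisfies
\begin{equation}\label{eq:target}
\E[r_T]\le C\exp(-kT/\log T)\qquad\text{for some } C,k>0.
\end{equation}

Such bounds are usually proved in two stages: every action is shown to be sampled often, and its average is then shown to be accurate given its count. This is the pattern for $\varepsilon$-greedy sampling \citep{auer2002,tolpin2012} and for Boltzmann search with Bellman backups \citep{painter2023}. Uniform mixing at a logarithmically decaying rate appears in \citet{xiao2019} and \citet{dam2021}, whose error bounds for regularized backups have the form $CT\exp(-kT/\log^3T)$. The argument given for \eqref{eq:target} also passes through counts, using a learning phase, an estimate of the Boltzmann probabilities, and the self-normalized inequality of \citet{garivier2011}. It has a gap, because it substitutes an \emph{upper} bound on an expected count into an expression that decreases with that count.

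This paper proves \eqref{eq:target} in one stage. An average exceeds a threshold exactly when the sum of the payoffs, each reduced by the threshold, is positive. That sum has no random denominator, and uniform exploration alone shrinks its exponential moment round by round. The resulting proof uses no external concentration result. We also show that \eqref{eq:target} can fail if the final ranking uses a fixed discount, so that no proof can cover that reading in full, and we identify when it survives.

The ingredients are classical. Splitting the gap at its midpoint is used by \citet{tolpin2012} and \citet{nguyen2026}. The moment estimate is the one behind Bernstein's inequality for martingales \citep{freedman1975}, and \citet{garivier2011} apply exponential moments to discounted sums. The closest argument we know is that of \citet{abbasi2018}, who need only a lower bound on the sampling probabilities but rank arms by importance-weighted estimates. Centering at the threshold lets the same idea work for ordinary and discounted averages.

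\section{Problem Statement}

We use the model in which \citet{nguyen2026} analyze CB-MCTS. One agent's choice among the $K$ children of a node is a non-stationary bandit. In round $t$ the agent pulls an arm $I_t\in\{1,\dots,K\}$ and receives a payoff $X_t\in[0,1]$. The teammates and the deeper levels of the tree act only through these payoffs.

The mean payoff of arm $i$ may vary at first, but it settles near a value $\mu_i\in[0,1]$. Let $\mu^*=\max_i\mu_i$, and call arm $i$ \emph{optimal} if $\mu_i=\mu^*$. If arm $J_T$ is recommended after $T$ rounds, the simple regret is $r_T=\mu^*-\mu_{J_T}$. We may suppose that some arm is suboptimal, and we write
\[
\Delta=\min\{\mu^*-\mu_i:\ \mu_i<\mu^*\}.
\]
Our only hypothesis is that each arm is pulled at most $\tau$ times while its mean is more than $\Delta/4$ away from $\mu_i$. The Appendix states this as Assumption~\ref{as:settle} and derives it from the original assumptions.

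\section{Coordinated Boltzmann MCTS}

\subsection{Discounted Backup and Recommendation}

For $\eta\in(0,1]$, the discounted average of an arm that has been pulled is
\[
\bar X^{\eta}_{i,T}=\frac{\sum_{t=1}^T\eta^{T-t}\ind{I_t=i}X_t}{\sum_{t=1}^T\eta^{T-t}\ind{I_t=i}}.
\]
The search uses the averages $\bar X^\gamma$ for a discount factor $\gamma\in(0,1]$. As in the original analysis, the recommendation is taken to be the empirically best arm: $J_T$ maximizes $\bar X^\eta_{i,T}$ over the pulled arms, with ties broken arbitrarily.

We keep $\eta$ and $\gamma$ separate because \eqref{eq:target} has two readings. \citet{nguyen2026} define their algorithm with a fixed $\eta=\gamma<1$. Their proof computes the visit counts and the exploration rate without discounting, which corresponds to $\eta=\gamma=1$. They also remark that their analysis needs counts that tend to infinity, which a fixed discount prevents. We treat both readings.

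\subsection{Boltzmann Selection Policy}

Let $\F_t$ be the history of all agents up to round $t$, and let $W_t=\sum_{u=1}^t\gamma^{t-u}$ be the discounted visit count of the parent node. For a parameter $\epsilon>0$, the selection rule is
\[
\pi_t(i):=\Prob(I_t=i\mid\F_{t-1})=(1-\lambda_t)\rho_t(i)+\frac{\lambda_t}{K},
\qquad
\lambda_t=\min\Bigl(1,\frac{\epsilon}{\log(e+W_{t-1})}\Bigr).
\]
Here $\rho_t(i)\propto\exp\bigl((\bar X^\gamma_{i,t-1}+\beta(W_{t-1})H_i)/\alpha(W_{t-1})\bigr)$, where $\alpha$ is the temperature schedule, $\beta$ weights the entropy bonus $H_i$, and unpulled arms have any initial value. Since $W_t$ is increasing,
\begin{equation}\label{eq:floor}
\pi_t(i)\ \ge\ \frac{\min(1,\epsilon)}{K\log(e+W_T)}\qquad\text{for all } i \text{ and all } t\le T.
\end{equation}
Both theorems below use no other property of the policy.

\subsection{Simple Regret Analysis}

\begin{theorem}\label{thm:main}
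Suppose Assumption~\ref{as:settle} holds. Let $\gamma\in(0,1]$ and the schedules $\alpha,\beta$ be arbitrary. If $T\ge2$ and $(1-\eta)T\le L$, then
\[
\E[r_T]\le C\exp(-kT/\log T),
\qquad
C=Ke^{\tau\Delta/4},\quad k=\frac{\min(1,\epsilon)\,\Delta^2}{192\,K(1+L)}.
\]
If $\gamma<1$, the same bound holds with $\log T$ replaced by $\log(e+\frac1{1-\gamma})$.
\end{theorem}

Taking $\eta=\gamma=1$ and $L=0$ gives \eqref{eq:target} in its undiscounted reading, without the hypotheses $\alpha\to0$ and $\beta\to0$. The theorem also covers $\eta=\gamma=1-O(1/T)$. If the search keeps its fixed discount and only the final ranking uses plain averages, the regret is exponentially small in $T$, which is stronger than \eqref{eq:target}. The next theorem settles the other reading.

\begin{theorem}\label{thm:fixed}
Fix $\eta=\gamma<1$ and arbitrary schedules $\alpha,\beta$. Suppose that after round $\tau$, each pull of arm $i$ returns a fresh independent draw from a law $\nu_i$ with mean $\mu_i$. Put
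\[
a=\max_{i\ \mathrm{optimal}}\ \min\operatorname{supp}\nu_i,
\qquad
b=\max_{i\ \mathrm{suboptimal}}\ \max\operatorname{supp}\nu_i.
\]
If $a\ge b$, then $\E[r_T]\le Ce^{-kT}$ for some $C,k>0$. If $a<b$, then $\liminf_{T\to\infty}\E[r_T]>0$. Hence \eqref{eq:target} holds if and only if $a\ge b$.
\end{theorem}

With a fixed discount in the ranking, \eqref{eq:target} is therefore true for eventually deterministic payoffs, but false for two stationary Bernoulli arms with means $3/4$ and $1/4$. Both proofs are given in the Appendix. Theorem~\ref{thm:main} does not depend on Theorem~\ref{thm:fixed} or on the examples that follow.

\section{Examples}

\subsection{Two-Arm Problem}

The exponent $T/\log T$ cannot be improved in general. Take $\eta=\gamma=1$ and $\alpha(m)=1/\log(e+m)$. There are two terminal arms, so $H_1=H_2=0$. Arm 1 is Bernoulli with mean $3/4$, and arm 2 always pays $1/2$.

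With positive probability, the first two rounds try both arms and arm 1 pays $0$. Until arm 1 is pulled again, $\rho_t(1)=1/(1+\sqrt{e+t-1})$, so $\pi_t(1)\le1/2$ and $\pi_t(1)=O(1/\log t)$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, arm 1 is avoided in all of rounds $3,\dots,T$ with probability at least $\exp(-O(T/\log T))$. In that event $r_T=1/4$.

\subsection{Two-Agent Problem}

The full CB-MCTS algorithm periodically shortlists the plans with the best discounted averages and recommends one of them by a consensus protocol. This does not remove the failure in Theorem~\ref{thm:fixed}.

Fix $\gamma<1$ and shortlists of size two. The first agent has actions $1,2,3$ and the second has actions $u,v$. The team utility is $g(1,\cdot)=1$ and $g(2,\cdot)=g(3,\cdot)=3/4$. Without the first agent it is $g(u)=0$ and $g(v)=1/2$. Each agent's payoff is its marginal contribution. The second agent is indifferent between its actions. Once it has shortlisted both, it announces the uniform distribution, under any protocol that starts uniform and treats plans of equal expected utility alike. The first agent's payoff is then uniform on $\{1/2,1\}$ for arm 1, and uniform on $\{1/4,3/4\}$ for arms 2 and 3.

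Choose $m$ with $\gamma^m<1/4$. Suppose that just before the last shortlist is formed, each arm is pulled $m$ times in a row, with arm 1 paying $1/2$ and the others paying $3/4$. Since $W_T\le1/(1-\gamma)$, \eqref{eq:floor} bounds the probability of this event away from zero for large $T$. These pulls carry at least a fraction $1-\gamma^m$ of each arm's weight. So arm 1 has average below $5/8$ and the others have averages above $5/8$. Arm 1 misses the shortlist, and the team loses $1/4$.

\section{Conclusion}

The rate $\exp(-kT/\log T)$ follows from the uniform component of the CB-MCTS policy and one exponential moment. Discounting may be used freely to steer the search. A fixed discount in the final ranking, however, leaves a regret that does not vanish when the payoff ranges overlap. Keeping one undiscounted average per action restores the guarantee. Like the original analysis, ours concerns one agent whose payoffs settle, and it does not assert that the team reaches a joint optimum.

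\section{Appendix}

\subsection{Technical Results}

We state the assumption, prove one lemma, and deduce Theorem~\ref{thm:main} from it. The separate proof of Theorem~\ref{thm:fixed} comes last.

\subsubsection{Notations and Assumptions}

The variables $I_t$ and $X_t$ are $\F_t$-measurable. Let $\mu_{i,t}=\E[X_t\mid\F_{t-1},I_t=i]$, which is $\F_{t-1}$-measurable.

\begin{assumption}[Settling means]\label{as:settle}
There is a constant $\tau$ such that, almost surely, each arm $i$ has at most $\tau$ rounds $t$ with $I_t=i$ and $|\mu_{i,t}-\mu_i|>\Delta/4$.
\end{assumption}

\citet{nguyen2026} assume independence, finitely many breakpoints, convergent means and small drifts. We read independence as in \citet{garivier2011}, whose inequality it is used to invoke: an arm's payoff is independent of the past and of the decision to pull it. Then $\mu_{i,t}$ is their deterministic mean, and the convergence $\mu_{i,t}\to\mu_i$ already implies Assumption~\ref{as:settle}. Measuring regret by the time-$T$ means changes only $C$, since these equal $\mu_i$ after the last breakpoint.

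Means that depend on the history are also covered. With at most $\Upsilon$ breakpoints, the small-drift assumption gives $|\mu_{i,t}-\mu_i|\le\Delta/4$ once arm $i$ has been pulled some fixed number $T_0$ of times since the latest one. So $\tau=(\Upsilon+1)T_0$ suffices.

\subsubsection{Preliminary Results}

\begin{lemma}\label{lem:main}
Suppose Assumption~\ref{as:settle} holds and $\pi_t(i)\ge q$ for all $i$ and all $t\le T$, where $q>0$ is a constant. Give round $t$ a deterministic weight $w_t\in(0,1]$, and let $J_T$ be a pulled arm with the largest weighted average payoff. Then
\[
\E[r_T]\le K\exp\Bigl(\frac{\tau\Delta}{4}-\frac{q\Delta^2}{64}\sum_{t=1}^Tw_t\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\theta=\mu^*-\Delta/2\in[0,1]$ and $s=\Delta/8$. Put $\sigma_i=-1$ for optimal arms and $\sigma_i=1$ for the others, so that $\sigma_i(\mu_i-\theta)\le-\Delta/2$. Define
\[
S_i=\sum_{t=1}^Tw_t\ind{I_t=i}\,\sigma_i(X_t-\theta).
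\]
If every $S_i$ is negative, then every arm has been pulled, the optimal arms have averages above $\theta$, and the others have averages below $\theta$. In that case $r_T=0$. Hence $\E[r_T]\le\sum_i\Prob(S_i\ge0)$.

Fix $i$. Let $Z_t=\sigma_i(X_t-\theta)$ if $|\mu_{i,t}-\mu_i|\le\Delta/4$, and $Z_t=-1$ otherwise. Let $Y_t=w_t\ind{I_t=i}Z_t$. Then
\[
|Z_t|\le1,\qquad \E[Z_t\mid\F_{t-1},I_t=i]\le-2s,\qquad S_i\le2\tau+\sum_{t=1}^TY_t,
\]
the last by Assumption~\ref{as:settle}. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $w_t^2\le w_t$,
\[
\E[e^{sY_t}\mid\F_{t-1}]\le1+\pi_t(i)\bigl(-2s^2w_t+s^2w_t^2\bigr)\le1-qs^2w_t\le e^{-qs^2w_t}.
\]
Markov's inequality and successive conditioning on $\F_{T-1},\dots,\F_0$ give
\[
\Prob(S_i\ge0)\le\E[e^{sS_i}]\le\exp\Bigl(2s\tau-qs^2\sum_{t=1}^Tw_t\Bigr).
\]
Summing over $i$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

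Apply Lemma~\ref{lem:main} with $w_t=\eta^{T-t}$ and with $q$ equal to the right side of \eqref{eq:floor}. Since $e+W_T\le e+T\le T^3$, we have $q\ge\min(1,\epsilon)/(3K\log T)$.

Let $V=\sum_tw_t$. The geometric series gives $1-w_t\le(1-\eta)V$. Summing over $t$ yields $T-V\le LV$, so $V\ge T/(1+L)$. Substituting the bounds on $q$ and $V$ proves the first claim. For $\gamma<1$, use $W_T\le1/(1-\gamma)$ in \eqref{eq:floor} instead. \qed

\subsubsection{Proof of Theorem~\ref{thm:fixed}}

Since $W_T\le1/(1-\gamma)$, \eqref{eq:floor} gives $\pi_t(i)\ge q$ for a constant $q>0$ independent of $T$. Write $\bar X_i=\bar X^\gamma_{i,T}$.

\emph{Case $a<b$.} Let $d=(b-a)/5$, choose $m$ with $\gamma^m\le d$, and let $j$ be a suboptimal arm attaining $b$. For $T\ge\tau+Km$, consider the event that the last $Km$ rounds pull each arm $m$ times in a row, and that in these rounds the optimal arms pay at most $a+d$ and arm $j$ pays at least $b-d$. By the definition of $a$ and $b$, each payoff requirement has probability at least some $p>0$. So the event has probability at least $(qp)^{Km}$.

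On this event, the last $m$ pulls of an arm carry at least a fraction $1-\gamma^m$ of its total weight. Every optimal arm $i$ therefore has $\bar X_i\le a+2d<b-2d\le\bar X_j$. Thus $\E[r_T]\ge\Delta(qp)^{Km}$.

\emph{Case $a\ge b$.} Let $o$ be an optimal arm attaining $a$. For $T\ge\tau+3$, put $n=\lfloor(T-\tau)/3\rfloor$. Let $G$ be the event that, in the last $n$ rounds, arm $o$ returns some payoff at least $\mu^*$ and every suboptimal arm $i$ returns some payoff at most $\mu_i$. Each such payoff has probability at least some $p>0$ per pull, so $\Prob(G^c)\le K(1-qp)^n$.

On $G$, each of these arms has total weight between $\gamma^n$ and $1/(1-\gamma)$. In its average, the payoff just described has coefficient at least $(1-\gamma)\gamma^n$, while the first $\tau$ rounds have total coefficient at most $\tau\gamma^{T-\tau-n}\le\tau\gamma^{2n}$. After round $\tau$, arm $o$ pays at least $a$ and the suboptimal arms pay at most $a$. Hence, for every suboptimal $i$,
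\begin{align*}
\bar X_o-a&\ge(1-\gamma)\gamma^n(\mu^*-a)-\tau\gamma^{2n},\\
a-\bar X_i&\ge(1-\gamma)\gamma^n(a-\mu_i)-\tau\gamma^{2n}.
\end{align*}
Adding gives $\bar X_o-\bar X_i\ge\gamma^n\bigl((1-\gamma)\Delta-2\tau\gamma^n\bigr)$, which is positive for all large $T$. For these $T$ we have $\E[r_T]\le K(1-qp)^n$, and enlarging $C$ covers the remaining values. \qed

\end{document}
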